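\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Repair}{\textsc{Repair}}

\title{The Nucleolus of the Uncapacitated Single Market\\ Production-Distribution Game in $O(n\log n)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a production-distribution game, $n$ companies pool their demands and their production capacities for one commodity sold in $m$ markets. Ba\"iou, Oriolo and Stauffer introduced these games. For the uncapacitated case, they computed the nucleolus in time $O(n^4)$ when $m=1$, and in polynomial time when $m$ is fixed. They left open the capacitated case and the case of an unbounded number of markets. We improve their single market algorithm to an optimal one and answer both questions.
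\begin{itemize}
\item \emph{Single market, no capacities.} A deterministic algorithm finds the nucleolus with $O(n\log n)$ arithmetic operations and comparisons. In the algebraic computation tree model $\Omega(n\log n)$ operations are necessary, even if the companies are already sorted by unit profit.
\item \emph{Single market with capacities.} Computing the nucleolus is NP-hard when the data are written in binary, even if every company can serve its own demand.
\item \emph{Several markets, no capacities.} When $m$ is part of the input, computing the nucleolus is strongly NP-hard, and it is W[1]-hard with parameter $m$. Under the Exponential Time Hypothesis it cannot be done in time $f(m)L^{o(m)}$, where $L$ is the input length.
\end{itemize}
All proofs are given in the appendix.
\end{abstract}

\section{Introduction}

Let $N=\{1,\dots,n\}$, with $n\ge2$, be a set of companies and $M=\{1,\dots,m\}$ a set of markets. Company $i$ owns a demand $d_{ij}\ge0$ in market $j$, earns $\alpha_{ij}\ge0$ for each unit that it delivers there, and can produce at most $q_i$ units in total. The members of a coalition may serve each other's customers, so the value of $S\subseteq N$ is
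\[
v(S)=\max\Big\{\sum_{i\in S}\sum_{j\in M}\alpha_{ij}y_{ij}\ :\ \sum_{i\in S}y_{ij}\le\sum_{i\in S}d_{ij}\ \ (j\in M),\quad \sum_{j\in M}y_{ij}\le q_i\ \ (i\in S),\quad y\ge0\Big\}.
\]
This is the \emph{production-distribution game} of Ba\"iou, Oriolo and Stauffer~\cite{BOS}. It is \emph{uncapacitated} if every $q_i$ exceeds the total demand. In that case $v(S)=\sum_{j\in M}\big(\sum_{i\in S}d_{ij}\big)\max_{k\in S}\alpha_{kj}$ for $S\neq\emptyset$.

These games are linear production games in the sense of Owen~\cite{Owen}, and so have a nonempty core~\cite{BOS}. The nucleolus of a general linear production game is NP-hard to compute~\cite{DFS}. For uncapacitated production-distribution games, the authors of~\cite{BOS} give two algorithms based on the Maschler scheme~\cite{MPS}. One runs in polynomial time for fixed $m$, with a separation routine that enumerates $n^m$ cases. The other is a primal-dual algorithm for $m=1$ that runs in time $O(n^4)$. They also show that the framework of K\"onemann and Toth~\cite{KT} applies, at a higher cost. We know of no later improvement of these bounds.

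Our main result lowers $O(n^4)$ to $O(n\log n)$, and we show that this is optimal for algebraic computation trees. As in~\cite{BOS}, running times count arithmetic operations and comparisons. We also prove that the two generalizations left open in~\cite{BOS} are NP-hard.

Our starting point is taken from~\cite{BOS}. Their algorithm lowers the payoffs of all unfixed companies at the same rate, to the benefit of the most efficient company, and fixes some payoffs whenever a coalition becomes tight. There can be $n-1$ such events, and we can afford only logarithmic time for each. We therefore do not search for the next tight coalition. We proceed as if the constraints known so far were the only ones, run partial tests on a fixed schedule, and undo some work when a test fails. The main point is that the total amount of undone work is linear in $n$.

Several earlier results are related in spirit. Arin and Feltkamp~\cite{AF} determine the nucleolus of a veto-rich game by balancing one distinguished player against each of the others, and Lemma~\ref{lem:fees} is a statement of the same kind. Transfers to the most efficient firms, starting from Owen's allocation, are studied for production-inventory games in~\cite{GMP}. Groote Schaarsberg et al.~\cite{GBHR} compute in polynomial time the nucleolus of purchasing games in which the largest order of a coalition sets its unit price. For cost allocation on a tree, Galil~\cite{Galil} reduced the running time of Megiddo's nucleolus algorithm~\cite{Megiddo} to $O(n\log n)$.

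\subsection*{Structure of the document}
Section~\ref{sec:dom} recalls the nucleolus and gives a way to recognize it when one company dominates the others. Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:lower} contains the matching lower bound and the two hardness results, and Section~\ref{sec:open} lists some open questions.

\section{The nucleolus of games with a dominant company}\label{sec:dom}

We write $x(S)=\sum_{i\in S}x_i$ and $a^+=\max\{a,0\}$. Following~\cite{BOS}, an \emph{imputation} is a vector $x\in\R^n$ with $x(N)=v(N)$, and the \emph{excess} of $S$ at $x$ is $e_S(x)=x(S)-v(S)$. Since the core is nonempty, the \emph{nucleolus} is the unique imputation whose excesses, sorted in non-decreasing order, form a lexicographically maximal vector~\cite{Schmeidler}.

We call company $1$ \emph{dominant} if $\alpha_{1j}\ge\alpha_{ij}$ for all $i,j$ and $q_1$ is at least the total demand. Every uncapacitated single market game has a dominant company, after renumbering. Assume that company $1$ is dominant, and let $P=N\setminus\{1\}$ and $\gamma_i=\sum_{j\in M}\alpha_{1j}d_{ij}$. Then $v(S)=\gamma(S)$ whenever $1\in S$. A coalition $S\subseteq P$ suffers the \emph{loss} $c(S)=\gamma(S)-v(S)\ge0$.

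An imputation $x$ is determined by its \emph{fees} $z_i=\gamma_i-x_i$, $i\in P$, which we think of as paid to company~$1$. In terms of the fees,
\begin{equation}\label{eq:excess}
e_S(x)=z(N\setminus S)\ \text{ if }1\in S,\qquad\qquad e_S(x)=c(S)-z(S)\ \text{ if }1\notin S.
\end{equation}
The next lemma isolates the structure behind the primal-dual algorithm of~\cite{BOS}, in a form that also covers capacities and several markets.

\begin{lemma}\label{lem:fees}
Suppose that company $1$ is dominant.
\begin{itemize}
\item[(i)] If $z\in\R^P$ is nonnegative and satisfies
\begin{equation}\label{eq:fix}
z_i=\min\{c(S)-z(S): i\in S\subseteq P\}\qquad\text{for all }i\in P,
\end{equation}
then $z$ is the fee vector of the nucleolus.
\item[(ii)] The smallest fee of the nucleolus equals $\min\{c(S)/(|S|+1):\emptyset\ne S\subseteq P\}$.
\end{itemize}
\end{lemma}

\section{A combinatorial algorithm for the uncapacitated single market game}\label{sec:alg}

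In this section there is one market and there are no capacities. We drop the market index, sort the companies so that $\alpha_1\ge\dots\ge\alpha_n$, and put $\delta_i=\alpha_1-\alpha_i$. Thus $0\le\delta_2\le\dots\le\delta_n$, and $c(S)=d(S)\min_{l\in S}\delta_l$ for nonempty $S\subseteq P$. Ties and zero demands are allowed. For $k\in P$ and $y\in\R^P$ define
\[
g_k(y)=\frac12\Big(\delta_kd_k-\sum_{j\in P}(y_j-\delta_kd_j)^+\Big).
\]
This function is continuous, non-increasing in each $y_j$, and at most $\delta_kd_k/2$. Roughly speaking, it is the largest fee that $k$ accepts when it could instead serve the companies that would gain by buying from it.

\subsection{States and moves}

A \emph{state} consists of the following data:
\begin{itemize}
\item a \emph{level} $t$ and a set $A\subseteq P$ of \emph{active} companies, the others being \emph{frozen};
\item a vector $y\in\R^P$ with $y_j=t$ for active $j$ and $y_j\le t$ for frozen $j$;
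\item a \emph{pointer} $r\in\{2,\dots,n+1\}$; the companies $2,\dots,r-1$ are called \emph{candidates};
\item a \emph{cap} $b_j$ for each $j\in P$, and a set $R$ of pairs $(k,\tau)$.
\end{itemize}
The \emph{ceiling} of company $j$ and the \emph{height} of the state are
\[
u_j=\min\Big\{b_j,\ \min_{(k,\tau)\in R}\frac{\tau+\delta_kd_j}{2}\Big\},\qquad h=(n+1-r)+|P\setminus A|.
\]
In the initial state $t=-1$, $A=P$, $r=n+1$, $b_j=\delta_jd_j/2$ and $R=\emptyset$, so $h=0$. The largest possible height is $2(n-1)$.

For $\tau\ge t$, let $y[\tau]$ be obtained from $y$ by setting the active entries to $\tau$. To \emph{raise the level to $\tau$} is to replace $(t,y)$ by $(\tau,y[\tau])$. There are two kinds of \emph{moves}.

\textbf{Step.} A step is allowed if $A\neq\emptyset$. Choose an active company $i$ of smallest ceiling, raise the level to $u_i$, and freeze $i$.

\textbf{Jump $(k,\tau)$.} This jump is allowed if $k$ is a candidate and
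\begin{equation}\label{eq:jump}
t<\tau\le u_j\ \ (j\in A),\qquad g_k(y[\tau])=\tau,\qquad g_l(y[\tau])\ge\tau\ \ (k<l<r).
\end{equation}
Raise the level to $\tau$. Set $b_l=g_l(y)$ for $k\le l<r$; we say that the jump \emph{passes} these companies. Then set $r=k$, add $(k,\tau)$ to $R$, and freeze every active $j$ with $\delta_kd_j<\tau$.

Every move increases the height. A \emph{history} is a sequence of states that starts with the initial state and proceeds by allowed moves. A candidate $k$ is \emph{due} in a state if $g_k(y)\le t$.

\begin{lemma}\label{lem:basic}
The following hold in every history.
\begin{itemize}
\item[(i)] In each state, $t\le u_j$ for all active $j$. Levels never decrease, ceilings never increase, and no move raises an active company above its ceiling.
\item[(ii)] Every state except the initial one has $t\ge0$.
\item[(iii)] In each state, every frozen candidate is due.
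\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:correct}
If a history reaches height $2(n-1)$, then its last vector $y$ is the fee vector of the nucleolus.
\end{lemma}

Thus any way of reaching the maximum height is correct. The difficulty is that a step ignores the candidates, and may go past the level at which a jump was needed.

\subsection{Tests and repairs}

Fix a history. Symbols without a hat refer to its last state, and symbols with a hat to an earlier state $\hat\sigma$. Let $y\wedge\tau$ be the vector with entries $\min\{y_j,\tau\}$. If $\hat t^{\,+}$ denotes the level of the state that follows $\hat\sigma$, then
\begin{equation}\label{eq:past}
y\wedge\tau=\hat y[\tau]\qquad\text{for }\hat t\le\tau\le\hat t^{\,+}.
\end{equation}
Indeed, a company frozen in $\hat\sigma$ keeps its value, and a company active in $\hat\sigma$ has $y_j\ge\hat t^{\,+}$.

Let $k$ be due in the last state. The function $\tau\mapsto g_k(y\wedge\tau)-\tau$ is continuous and strictly decreasing. It is positive at $-1$ and non-positive at $t$, so it has a unique root $\tau_k\in(-1,t]$. The \emph{base} of $k$ is the last state $\hat\sigma$ whose level is smaller than $\tau_k$. It is not the last state of the history. We denote its height by $a_k$, and we define the \emph{size} of $k$ as
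\[
s_k=(\hat r-k)+|\{j\in\hat A:\delta_kd_j<\tau_k\}|\ \ge1.
\]
This is the height that a jump $(k,\tau_k)$ from the base would gain.

\textbf{\Test$(W)$.} Let $A_W$ consist of the $W$ active companies of smallest demand, or of all active companies if there are fewer. Give an \emph{alarm} if some candidate $k\ge r-W$ satisfies
\begin{equation}\label{eq:test}
\delta_kd_k-\sum_{j\in(P\setminus A)\cup A_W}(y_j-\delta_kd_j)^+\le2t.
\end{equation}

\begin{lemma}\label{lem:test}
If \Test$(W)$ gives an alarm, then some candidate is due. If some due candidate has size at most $W$, then \Test$(W)$ gives an alarm.
\end{lemma}

\textbf{\Repair.} This procedure is called only when some candidate is due. Examine the candidates in the order $r-1,r-2,\dots$. Among the due candidates examined so far, let $k$ be one with smallest $\tau_k$, with ties going to the smallest index. Stop as soon as $k$ is defined and all candidates $l\ge k-4s_k$ have been examined. Delete all states after the base of $k$, and append the jump $(k,\tau_k)$. The \emph{size} of the repair is $s_k$.

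\begin{lemma}\label{lem:repair}
\begin{itemize}
\item[(i)] After a step, each previously due candidate is still due, with the same root, base and size. The base of each newly due candidate is the state from which the step was made.
\item[(ii)] The jump made by a repair is allowed. A repair of size $s$ examines at most $5s$ candidates and decreases the pointer of the last state.
\item[(iii)] A candidate that is due after a repair of size $s$ was due before it, with the same root, base and size. Its size exceeds $4s$.
\end{itemize}
\end{lemma}

\subsection{The algorithm}

Let $\lambda(\kappa)$ be the largest power of two that divides $\kappa$. We schedule the tests by a binary counter, so that small tests are frequent and large ones are rare.

\begin{quote}
Start from the initial state. For $\kappa=1,\dots,2(n-1)$:
\begin{enumerate}
\item If the height of the last state is less than $\kappa$, make a step.
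\item Run \Test$(W)$ for $W=1,2,4,\dots,4\lambda(\kappa)$. At the first alarm, call \Repair\ and start item~2 again. If there is no alarm, the iteration ends.
\end{enumerate}
Return $x_i=\alpha_1d_i-y_i$ for $i\in P$, and $x_1=\alpha_1d_1+y(P)$.
\end{quote}

\begin{example}
Let $\alpha=(10,9,0)$ and $d=(0,10,1)$. Both initial caps equal $5$, so the first step goes to level $5$, and \Test$(1)$ gives an alarm. The repair finds $\tau_3=5$ and $\tau_2=11/3$. It deletes the step and makes the jump $(2,11/3)$, which freezes company $3$. One more step freezes company $2$ at the same level. The nucleolus is $(22/3,\,289/3,\,19/3)$.
\end{example}

The schedule guarantees that a candidate can stay unnoticed for a long time only if its size is large. In that case its jump gains much more height than the repair deletes. This gives the following bound.

\begin{lemma}\label{lem:amort}
The algorithm is well defined and ends at height $2(n-1)$. The sizes of all its repairs sum to at most $12(n-1)$.
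\end{lemma}

\begin{lemma}\label{lem:ds}
After $O(n\log n)$ preprocessing, the operations can be implemented as follows. A step takes time $O(\log n)$, and \Test$(W)$ takes time $O(W+\log n)$. A repair of size $s$ takes time $O((s+H)\log n)$, where $H$ is the total height gained by the moves that it deletes.
\end{lemma}

\begin{theorem}\label{th:main}
For uncapacitated single market production-distribution games with $n$ companies, a deterministic algorithm computes the nucleolus in time $O(n\log n)$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

\subsection{Single market without capacities}

An algebraic computation tree works on real inputs with the four arithmetic operations, square roots and comparisons. Ben-Or~\cite{BenOr} proved that a tree deciding membership in a set $X\subseteq\R^q$ with $C$ connected components has depth $\Omega(\log C)-O(q)$. We deduce that Theorem~\ref{th:main} is optimal in this model, and not merely because the profits have to be sorted.

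\begin{theorem}\label{th:lb}
For each $n$ there are profits $\alpha_1\ge\dots\ge\alpha_n$ such that every algebraic computation tree that maps the demands to the nucleolus of the uncapacitated single market game has depth $\Omega(n\log n)$.
\end{theorem}

\subsection{Single market with capacities}

A company with limited spare capacity must choose which other companies to serve, and this choice can encode \textsc{Subset Sum}.

\begin{theorem}\label{th:cap}
Computing the nucleolus of a capacitated single market production-distribution game with integer data written in binary is NP-hard. This holds even if company $1$ is dominant, $q_i\ge d_i$ for all $i$, and the unit profits belong to $\{1,4,5\}$.
\end{theorem}

\subsection{Unbounded number of markets}

In \textsc{Multicolored Clique} we are given a graph whose vertices are partitioned into $k$ independent sets, and we ask for a clique with one vertex in each set. The problem is NP-hard, and W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(k)L^{o(k)}$ for any computable $f$, where $L$ is the input length; see~\cite{CHKX} and~\cite[Chapters 13 and 14]{Cygan}. We encode it with $3k$ markets.

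\begin{theorem}\label{th:multi}
Computing the nucleolus of an uncapacitated production-distribution game, with $m$ part of the input, is strongly NP-hard, and it is W[1]-hard with parameter $m$. Under ETH it cannot be done in time $f(m)L^{o(m)}$ for any computable $f$, where $L$ is the input length. All this holds even if company $1$ is dominant.
\end{theorem}

Hence, under ETH, an exponent linear in $m$, as in the algorithm of~\cite{BOS}, is unavoidable.

\section{Open questions and a final remark}\label{sec:open}

Our reductions show that exact computation is hard, but they say little about approximation. It would be interesting to know how well the nucleolus can be approximated in the capacitated single market case. We have also not addressed the question, raised in~\cite{BOS}, of finding a small characterization set a priori.

Finally, for uncapacitated games with several markets, the authors of~\cite{BOS} recommend the sum of the nucleoli of the individual markets, which lies in the core. Theorem~\ref{th:main} computes this allocation in time $O(mn\log n)$, and Theorem~\ref{th:multi} gives a further reason to use it when $m$ is large.

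\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:fees}}

(i) Let $x$ be the imputation with fees $z$. For a coalition $S$, put $S^\circ=N\setminus S$ if $1\in S$, and $S^\circ=S$ otherwise. By~\eqref{eq:excess}, the excess of $S$ depends only on the fees in $S^\circ$. By~\eqref{eq:fix} and $z\ge0$, we have $e_S(x)\ge z_j$ for all $j\in S^\circ$.

Let $x'$ be the nucleolus, with fees $z'$, and suppose that $z'\ne z$. Put $t=\min\{z_i:z'_i\ne z_i\}$. If $e_S(x)<t$, then $z$ and $z'$ agree on $S^\circ$, so $e_S(x')=e_S(x)$. If any further coalition had excess below $t$ at $x'$, then $x$ would be lexicographically better than $x'$. Therefore
\begin{equation}\label{eq:keep}
e_S(x)\ge t\quad\Longrightarrow\quad e_S(x')\ge t.
\end{equation}
Applied to $N\setminus\{j\}$, this shows that $z_j=t$ implies $z'_j\ge t$. So $z'_j\ge z_j$ whenever $z_j\le t$.

Choose $i$ with $z_i=t\ne z'_i$, so that $z'_i>z_i$. Let $S$ attain the minimum in~\eqref{eq:fix} for $i$. Then $e_S(x)=t$, and hence $z_j\le t$ for all $j\in S$. It follows that $z'(S)>z(S)$ and $e_S(x')<t$, which contradicts~\eqref{eq:keep}.

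(ii) Let $\varepsilon\ge0$ be the stated minimum, attained at $S^*$. If all fees equal $\varepsilon$, every coalition other than $\emptyset$ and $N$ has excess at least $\varepsilon$. The nucleolus therefore has the same property. For its fees $z$, the coalitions $N\setminus\{i\}$ give $z_i\ge\varepsilon$ for all $i\in P$. The coalition $S^*$ gives $z(S^*)\le c(S^*)-\varepsilon=|S^*|\varepsilon$. So the smallest fee is $\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) The inequality $t\le u_j$ holds initially, and a step preserves it. Consider a jump $(k,\tau)$. By~\eqref{eq:jump}, the old ceilings of the active companies and the new caps are at least $\tau$. A company $j$ that stays active has $\delta_kd_j\ge\tau$, so $(\tau+\delta_kd_j)/2\ge\tau$. Hence the inequality is preserved, and levels never decrease. A cap changes at most once, from $\delta_ld_l/2$ to a value of $g_l$, and $R$ only grows. So ceilings never increase. The last assertion is part of the definition of the moves.

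(ii) It is enough to consider the first move. A step goes to one of the initial caps, which are nonnegative. A jump $(k,\tau)$ with $\tau<0$ is not allowed, because then $g_k(y[\tau])=\delta_kd_k/2\ge0$.

(iii) Let $k$ be a frozen candidate. We show that it was frozen at a level of at least $\delta_kd_k/2$, which gives $t\ge\delta_kd_k/2\ge g_k(y)$. No jump has passed $k$, so $b_k=\delta_kd_k/2$. Each $(l,\tau)\in R$ has $l>k$, so $\delta_l\ge\delta_k$, and it has $\tau\ge0$. Thus the ceiling of $k$ has always been $\delta_kd_k/2$, which settles the case where $k$ was frozen by a step. If $k$ was frozen by a jump $(l,\tau)$, then $\tau>\delta_ld_k\ge\delta_kd_k/2$. \qed

\subsection{Proof of Lemma~\ref{lem:correct}}

Let $z$ be the last vector and let $b$ denote the last caps. Every company is frozen and has been passed by exactly one jump. We have $z\ge0$ by Lemma~\ref{lem:basic}(ii), and we verify~\eqref{eq:fix}.

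Consider a jump $(k,\tau)$ of the history, and let $y$ be the vector just after it. A company $j$ that is frozen at that moment has $z_j=y_j\le\tau$. By Lemma~\ref{lem:basic}(i), a company $j$ that is still active has
\[
\tau=y_j\le z_j\le(\tau+\delta_kd_j)/2\le\delta_kd_j .
\]
Such a company contributes zero to the sums in $g_l(y)$ and $g_l(z)$ for every $l\ge k$. We obtain
\begin{align}
&z_j\le\tau\ \text{ or }\ 2z_j\le\tau+\delta_kd_j&&\text{for all }j\in P,\label{eq:line}\\
&b_l=g_l(z),\quad b_l\ge\tau,\quad b_l\ge z_l&&\text{for all $l$ passed by the jump.}\label{eq:cap}
\end{align}
For the last inequality, either $z_l\le\tau$, or $l$ stays active and never exceeds its ceiling. Moreover, $k$ was not due before the jump, since $g_k$ was then at least $\tau$ and the level was smaller than $\tau$. By Lemma~\ref{lem:basic}(iii), $k$ was active, so $y_k=\tau$. Therefore
\begin{equation}\label{eq:leader}
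z_k=b_k=\tau.
\end{equation}

\emph{Every $S\subseteq P$ with $i\in S$ satisfies $c(S)-z(S)\ge z_i$.} Let $l$ be the smallest index in $S$, and let $(k,\tau)$ be the jump that passes $l$. Then $c(S)-z(S)=\sum_{j\in S}(\delta_ld_j-z_j)$. If $i=l$, this sum is at least $2g_l(z)-z_l$, which is at least $z_l$ by~\eqref{eq:cap}. If $i\ne l$, the sum is at least
\[
2g_l(z)-z_l+(\delta_ld_i-z_i)^+\ \ge\ \tau+(\delta_kd_i-z_i)^+\ \ge\ z_i,
\]
by~\eqref{eq:cap} and~\eqref{eq:line}.

\emph{Some $S\subseteq P$ with $i\in S$ satisfies $c(S)-z(S)\le z_i$.} For $l\in P$ let $T_l=\{l\}\cup\{j\in P:z_j>\delta_ld_j\}$. Since $z_l\le b_l\le\delta_ld_l$, the union is disjoint, and
\[
c(T_l)-z(T_l)\le\delta_ld(T_l)-z(T_l)=2b_l-z_l.
\]
If $z_i=b_i$, take $S=T_i$. This covers the case where $i$ was frozen by a step at its cap at the time, because caps never increase and $z_i\le b_i$. Otherwise there are two cases.
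\begin{itemize}
\item Company $i$ was frozen by a jump $(k,\tau)$. Then $z_i=\tau>\delta_kd_i$, so $i\in T_k$. By~\eqref{eq:leader}, $c(T_k)-z(T_k)\le\tau=z_i$.
\item Company $i$ was frozen by a step at level $z_i=(\tau+\delta_kd_i)/2$, for an earlier jump $(k,\tau)$. Then $i$ was active after that jump, so $z_i\le\delta_kd_i$. Also $i\ne k$, by~\eqref{eq:leader} and $z_i\ne b_i$. Thus $i\notin T_k$, and $S=T_k\cup\{i\}$ satisfies $c(S)-z(S)\le\tau+\delta_kd_i-z_i=z_i$.
\end{itemize}
Lemma~\ref{lem:fees}(i) completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

The left side of~\eqref{eq:test} is at least $2g_k(y)$, so an alarm implies that some $k$ is due.

Conversely, let $k$ be due, with base $\hat\sigma$ and $s_k\le W$. Then $r-k\le\hat r-k\le W$, so $k$ is among the tested candidates. Since $A\subseteq\hat A$, at most $W$ active companies satisfy $\delta_kd_j<\tau_k$. They come first in the order of demands, so they all lie in $A_W$. Hence the companies in $A\setminus A_W$ contribute zero to the sum in $g_k(y\wedge\tau_k)$. As $y\ge y\wedge\tau_k$, the left side of~\eqref{eq:test} is at most $2g_k(y\wedge\tau_k)=2\tau_k\le2t$. \qed

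\subsection{Proof of Lemma~\ref{lem:repair}}

(i) Let $t$ be the level before the step. The step changes neither the pointer nor the vectors $y\wedge\tau$ with $\tau\le t$, and the new state has level at least $t$. This proves the first assertion. A newly due candidate has its root above $t$, which proves the second.

(ii) Let $k$ be the selected candidate, $\hat\sigma$ its base, and $\tau=\tau_k$. We check~\eqref{eq:jump} in $\hat\sigma$. We have $k<r\le\hat r$ and $\hat t<\tau\le\hat t^{\,+}$. By Lemma~\ref{lem:basic}(i), $\hat t^{\,+}\le\hat u_j$ for all $j\in\hat A$. By~\eqref{eq:past}, $\hat y[\tau]=y\wedge\tau$, so $g_k(\hat y[\tau])=\tau$. Now let $k<l<\hat r$.
\begin{itemize}
\item If $l<r$, then $l$ was examined. Either it is not due, or $\tau_l\ge\tau$. In both cases $g_l(y\wedge\tau)\ge\tau$.
\item If $l\ge r$, then $l$ was passed by a jump made from $\hat\sigma$ or from a later state, at some level $\tau'\ge\hat t^{\,+}\ge\tau$. Thus $g_l(y\wedge\tau)\ge g_l(y\wedge\tau')\ge\tau'\ge\tau$.
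\end{itemize}
So the jump is allowed, and the new pointer is $k<r$. The number of examined candidates is at most $(r-k)+4s_k\le5s_k$.

(iii) After the repair, the vector is $y\wedge\tau$ and the level is $\tau$. A remaining candidate $l<k$ is therefore due exactly when it was due before with $\tau_l\le\tau$, and then its root is unchanged. Its base is $\hat\sigma$ or an earlier state, both before and after the repair, so its base and size are unchanged too. By the choice of $k$ and the tie-breaking rule, $l$ was not examined. Hence $s_l\ge k-l>4s_k$. \qed

\subsection{Proof of Lemma~\ref{lem:amort}}

We prove by induction that the following property holds at the end of iteration $\kappa$.

\begin{quote}
$\mathcal I_\kappa$: the height is at least $\kappa$, and every due candidate $k$ satisfies $a_k<\kappa$ and $s_k>4\lambda(\kappa')$ for all integers $\kappa'$ with $a_k<\kappa'\le\kappa$.
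\end{quote}

Property $\mathcal I_0$ holds because no candidate is due in the initial state. Assume $\mathcal I_{\kappa-1}$. Among any $\ell\ge1$ consecutive integers, one is divisible by a power of two larger than $\ell/2$. So at the start of iteration $\kappa$, every due candidate satisfies
\begin{equation}\label{eq:age}
a_k\le\kappa-1\qquad\text{and}\qquad s_k>2(\kappa-1-a_k).
\end{equation}

\emph{If a step is required, it is allowed.} In this case the height is exactly $\kappa-1<2(n-1)$. Suppose that $A=\emptyset$. Then $r>2$, and the candidate $k=r-1$ is frozen, so it is due by Lemma~\ref{lem:basic}(iii). By the definitions of height and size,
\[
a_k+s_k\le(n+1-k)+(n-1)=\kappa.
\]
The base is not the last state, so $\ell=\kappa-1-a_k\ge1$. Then $s_k\le\ell+1\le2\ell$, which contradicts~\eqref{eq:age}.

\emph{Property $\mathcal I_\kappa$ holds.} By Lemma~\ref{lem:repair}, the only candidates that become due during iteration $\kappa$ do so at the step, and they have $a_k=\kappa-1$. Bases and sizes of due candidates do not change. So throughout the iteration, every due candidate satisfies~\eqref{eq:age}, and also $s_k>4\lambda(\kappa')$ for $a_k<\kappa'\le\kappa-1$.

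By Lemma~\ref{lem:test}, \Repair\ is called only when some candidate is due. By~\eqref{eq:age}, a repair with selected candidate $k$ leads to height
\begin{equation}\label{eq:newheight}
a_k+s_k>\kappa-1+s_k/2,
\end{equation}
which is at least $\kappa$. Each repair decreases the pointer, so there are at most $n-1$ repairs in the whole run, and the iteration ends. At its end \Test$(4\lambda(\kappa))$ gave no alarm, so every due candidate has $s_k>4\lambda(\kappa)$ by Lemma~\ref{lem:test}. This proves $\mathcal I_\kappa$. In particular, the final height is $2(n-1)$.

\emph{Total size.} Consider a repair of size $s$ in iteration $\kappa$, and the last step or repair made before it. If that was a step, the height before our repair is at most $\kappa$. If it was a repair of size $s'$, its base had height at most $\kappa-1$, and $s'<s/4$ by Lemma~\ref{lem:repair}(iii). The height before our repair is then less than $\kappa-1+s/4$. In both cases, \eqref{eq:newheight} shows that the net change of height caused by our repair is at least $s/4-1$. Steps increase the height, and there are at most $n-1$ repairs. Summing over all repairs gives $\sum s/4\le2(n-1)+(n-1)$. \qed

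\subsection{Proof of Lemma~\ref{lem:ds}}

We sort $P$ by demand once. We store only one state, and we log every memory write, so that a move can be undone in the time it took to make. The entries $y_j$ are stored only for frozen companies. We use three standard structures.

\emph{Active companies.} They are kept in a doubly linked list in order of demand. We also keep a fixed balanced binary tree whose leaves are the companies of $P$ in order of demand. Each node stores the number, the total demand, and the smallest cap of the active companies below it.

\emph{Frozen companies.} When $j$ is frozen, we find by binary search the largest $l\in P$ with $\delta_ld_j<y_j$, if there is one, and we put $j$ in bucket $l$. Bucket $l$ stores the sums $Y_l$ and $D_l$ of $y_j$ and $d_j$ over its members. A second fixed balanced tree provides suffix sums of these numbers. The contribution of the frozen companies to the sum in $g_k$ is
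\[
\Phi_k=\sum_{j\in P\setminus A}(y_j-\delta_kd_j)^+=\sum_{l\ge k}(Y_l-\delta_kD_l).
\]

\emph{Lines.} We keep the lower envelope on $[0,\infty)$ of the lines $\xi\mapsto(\tau+\delta_k\xi)/2$, $(k,\tau)\in R$, as an array of pieces, as in on-line convex hull algorithms~\cite{Preparata}. Along a history the slopes are non-increasing. So a new line lies below the envelope on a final interval, possibly empty. We locate this interval by binary search, change the stored length of the array, and append one piece. The envelope is also evaluated by binary search.

With these structures, freezing a company, changing a cap, inserting a line, and evaluating $g_k(y[\tau])$ for given $k$ and $\tau\ge t$ each take time $O(\log n)$.

\emph{Moves.} The envelope is non-decreasing. Hence the smallest active ceiling is the minimum of the smallest active cap and the value of the envelope at the smallest active demand. So a step takes time $O(\log n)$. A jump that gains height $s$ takes time $O(s\log n)$, since the companies that it freezes are at the front of the list.

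\emph{Tests.} We compute the suffix sums at $r$ once, and go through the candidates $k=r-1,r-2,\dots$ down to $\max\{2,r-W\}$. Each $\Phi_k$ is obtained in constant time by adding one bucket. The set $\{j\in A_W:\delta_kd_j<t\}$ is an initial part of the list, and it grows as $k$ decreases. We maintain its cardinality and total demand in overall time $O(W)$. So \Test$(W)$ takes time $O(W+\log n)$.

\emph{Repairs.} While examining the candidates, we keep the structures at the base $\hat\sigma$ of the current $k$, and we put $\tau=\tau_k$. Before $k$ is defined, we use the last state and $\tau=t$ instead. By~\eqref{eq:past}, the next candidate $l$ replaces $k$ exactly when $g_l(\hat y[\tau])\le\tau$. If it does, we undo moves as long as $l$ is due in the stored state. This stops at the base of $l$, which becomes the new $\hat\sigma$. By~\eqref{eq:past} again, $\tau_l$ is the solution of
\[
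2\theta+\sum_{j\in\hat A}(\theta-\delta_ld_j)^+=\delta_ld_l-\Phi_l
\]
in the unknown $\theta$. The left side is strictly increasing. At $\theta=\delta_ld_i$, it is determined by the number and total demand of the active companies up to $i$ in the order of demands. One descent in the first tree therefore gives $|J|$ and $d(J)$ for $J=\{j\in\hat A:\delta_ld_j<\tau_l\}$. Then
\[
\tau_l=\frac{\delta_ld_l-\Phi_l+\delta_ld(J)}{2+|J|},\qquad s_l=\hat r-l+|J|.
\]
The value $\tau$ never increases, so we undo only moves that the repair deletes. At most $5s$ candidates are examined. Including the final jump, the time is $O((s+H)\log n)$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

The output is the nucleolus by Lemmas~\ref{lem:correct} and~\ref{lem:amort}. Sorting and preprocessing take time $O(n\log n)$.

There are at most $2(n-1)$ steps. By Lemma~\ref{lem:amort}, all the moves ever made gain a total height of at most $14(n-1)$. Each move is deleted at most once. By Lemma~\ref{lem:ds}, the steps and repairs take time $O(n\log n)$ in total.

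Consider a run of item~2 that ends with an alarm at $W$, followed by a repair of size $s$. Either $W=1$ or \Test$(W/2)$ gave no alarm, so $s>W/2$ by Lemma~\ref{lem:test}. The tests of this run take time $O(W+\log(2W)\log n)=O(s\log n)$. By Lemma~\ref{lem:amort}, these times sum to $O(n\log n)$.

Each iteration $\kappa$ has exactly one run of item~2 without an alarm, which takes time $O(\lambda(\kappa)+\log(2\lambda(\kappa))\log n)$. At most $2n/2^i$ values of $\kappa$ have $\lambda(\kappa)=2^i$. Hence $\sum_\kappa\lambda(\kappa)=O(n\log n)$ and $\sum_\kappa\log(2\lambda(\kappa))=O(n)$, and these runs also take time $O(n\log n)$. \qed

\subsection{Proof of Theorem~\ref{th:lb}}

We may assume $n\ge5$. Split $P$ into $p=\lfloor(n-1)/2\rfloor$ \emph{suppliers} followed by $q=n-1-p$ \emph{buyers}. Give the suppliers $k$ distinct numbers $\theta_k\in[4,5]$ in decreasing order, and let $\Theta$ be the set of these numbers. Company $1$ has $\alpha_1=1$ and $d_1=0$. Supplier $k$ has $\delta_k=1/\theta_k$ and $d_k=2\theta_k(\theta_k-2)$. Given $\xi\in[4,5]^q$, buyer $j$ has $\delta_j=1$ and $d_j=\xi_j^2$. The profits are sorted and do not depend on $\xi$.

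We claim that the fees of the nucleolus are $z_k=\theta_k-2\in[2,3]$ for each supplier $k$, and
\[
z_j=\min_{k\text{ supplier}}\frac{z_k+\delta_kd_j}{2}=\min_{\theta\in\Theta}\frac12\Big(\theta+\frac{\xi_j^2}{\theta}\Big)-1
\]
for each buyer $j$.

Let $l$ be a supplier. For a supplier $k$ we have $\delta_ld_k=2z_k\theta_k/\theta_l\ge8z_k/5$. For a buyer $j$ we have $\delta_ld_j\ge16/5>z_l$, and so $z_j\le\delta_ld_j$. It follows that $\delta_ld_j\ge z_j$ for all $l,j\in P$. Deleting members of a coalition $S$ other than $i$ and its smallest index therefore cannot increase $c(S)-z(S)$. So in~\eqref{eq:fix} we need only consider $\{i\}$ and the pairs $\{l,i\}$ in which $l<i$ is a supplier. Such a pair gives the value $z_l+\delta_ld_i-z_i$.

If $i$ is a supplier, the singleton gives $z_i$, and each pair gives at least $2+3z_i/5\ge z_i$. If $i$ is a buyer, the best pair gives $z_i$, and the singleton gives $d_i-z_i\ge z_i$, because $z_i\le d_i/4$. The claim follows from Lemma~\ref{lem:fees}(i).

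By the inequality of arithmetic and geometric means, $z_j=\xi_j-1$ if and only if $\xi_j\in\Theta$. Hence a tree for the nucleolus, extended by $O(n)$ operations on each path (including a first check that $\xi\in[4,5]^q$), decides whether $\xi\in\Theta^q$. This set has $p^q$ connected components, so Ben-Or's theorem gives depth $\Omega(n\log n)$. \qed

\subsection{Proof of Theorem~\ref{th:cap}}

Take an instance of \textsc{Subset Sum} with positive integers $a_3,\dots,a_n$ and a positive integer target $B$. Let $K=\sum_ia_i$, and call $3,\dots,n$ the \emph{clients}.
\begin{itemize}
\item Company $1$ has $\alpha_1=5$, no demand, and capacity equal to the total demand.
\item Company $2$ has $\alpha_2=4$, $d_2=4K+B$ and $q_2=d_2+B$.
\item Client $i$ has $\alpha_i=1$ and $d_i=q_i=a_i$.
\end{itemize}
Company $1$ is dominant. For a set $T$ of clients,
\[
c(T)=4a(T),\qquad c(T\cup\{2\})=d_2+\min\{a(T),B\}+4(a(T)-B)^+,
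\]
since company $2$ serves as much as it can and the clients serve the rest. Hence
\[
c(T\cup\{2\})-2a(T)=4K+\psi(T),\qquad\text{where }\psi(T)=\max\{B-a(T),\,2(a(T)-B)\}.
\]
Note that $\psi(T)\ge0$, with equality exactly when $a(T)=B$. Let $\psi^*$ be the minimum of $\psi$. Put $z_2=2K+\psi^*/2$, and $z_i=2a_i$ for each client $i$.

The minimum of $c(S)-z(S)$ over the coalitions $S\subseteq P$ that contain $2$ is $4K+\psi^*-z_2=z_2$. For a client $i$, these coalitions give at least $z_2\ge z_i$. A set $T$ of clients containing $i$ gives $2a(T)\ge z_i$, with equality for $T=\{i\}$. So~\eqref{eq:fix} holds, and $z$ is the fee vector of the nucleolus. Its entry $z_2$ equals $2K$ if and only if the \textsc{Subset Sum} instance has a solution. \qed

\subsection{Proof of Theorem~\ref{th:multi}}

Take an instance of \textsc{Multicolored Clique} with vertices $1,\dots,p$, classes $V_1,\dots,V_k$ and edge set $E$. We may assume that $k\ge2$ and that $E$ and all the classes are nonempty. The companies are company $1$, one company for each vertex, and one for each edge, so $n=1+p+|E|$. The markets are $(a,0),(a,1),(a,2)$ for $a=1,\dots,k$. Put
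\[
\eta=\frac1{6kp^2|E|},\qquad\rho=\frac1k\Big(1+\eta\binom k2\Big),\qquad\Lambda=kn+p^2,\qquad\mu_u=\frac{1-\eta}2-\eta(2up-u^2).
\]
For every vertex $u$ we have $\mu_u\ge\frac12-\frac32\eta p^2=\frac12-\frac1{4k|E|}\ge\frac14$.

Company $1$ has no demand and has profit $\Lambda$ in every market. For the other companies we specify $\delta_{ij}=\Lambda-\alpha_{ij}\in[0,\Lambda]$. Unless stated otherwise, $\delta_{ij}=\Lambda$ and $d_{ij}=0$.
\begin{itemize}
\item The company of a vertex $u\in V_a$ has $\delta$-values $1$, $u^2$, $p-u$ in the markets $(a,0),(a,1),(a,2)$. It has demand $(1+\rho)/k$ in each of the markets $(1,0),\dots,(k,0)$.
\item For each of its two endpoints $u$, say $u\in V_a$, the company of an edge has demands $\mu_u$, $\eta$, $2u\eta$ in the markets $(a,0),(a,1),(a,2)$.
\end{itemize}
Company $1$ is dominant. For nonempty $S\subseteq P$, the loss $c(S)$ is the sum over $i\in S$ of the individual losses $\sum_jd_{ij}\min_{l\in S}\delta_{lj}$. If the three demands that belong to an endpoint $u\in V_a$ are served by a vertex $u'\in V_a$, their loss is
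\begin{equation}\label{eq:parabola}
\mu_u+\eta u'^2+2u\eta(p-u')=\frac{1-\eta}2+\eta(u-u')^2.
\end{equation}
We claim that some nonempty $S\subseteq P$ has $c(S)\le|S|+1$ if and only if there is a multicolored clique. We distinguish three cases.

\emph{$S$ contains no vertex of some class $V_a$.} If $S$ contains a vertex, then a demand of at least $1/k$ in market $(a,0)$ is served at unit loss $\Lambda$. If $S$ contains only edges, then a demand of at least $1/2\ge1/k$ is served at unit loss $\Lambda$. In both cases $c(S)\ge\Lambda/k>n\ge|S|+1$.

\emph{$S$ meets every class and has at least $k+1$ vertices.} Each vertex has loss $1+\rho$. Each edge $uu'$ has loss at least $\mu_u+\mu_{u'}\ge1-1/(2k|E|)$. Since $\rho\ge1/k$, we get $c(S)-|S|\ge(k+1)\rho-1/(2k)>1$.

\emph{$S$ has exactly one vertex in each class.} Each vertex has loss $1+\rho$. By~\eqref{eq:parabola}, an edge has loss $1-\eta$ if both of its endpoints are in $S$, and at least $1$ otherwise. If the $k$ vertices induce $\ell$ edges of the graph, then
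\[
c(S)-|S|\ge k\rho-\eta\ell=1+\eta\Big(\binom k2-\ell\Big),
\]
with equality when $S$ contains exactly these $\ell$ edges. The right side is at most $1$ if and only if the vertices form a clique. This proves the claim.

By Lemma~\ref{lem:fees}(ii), the graph has a multicolored clique if and only if the smallest fee of the nucleolus is at most $1$. Multiplying all demands by $2k^2/\eta$ multiplies the nucleolus and its fees by the same factor, and turns all the data into integers bounded by a polynomial in $p$. The construction takes polynomial time and has $m=3k$ markets, so all three assertions follow. \qed

\end{document}
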